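\documentclass[10pt]{article}
\usepackage[left=2.5cm,right=2.5cm,top=2cm,bottom=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{A short proof of the error bound under RCPLD for\\ disjunctive subspaces constraints and cardinality constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} Xiao and Ye proved that the relaxed constant positive linear dependence condition (RCPLD) implies a local error bound for mathematical programs with disjunctive subspaces constraints (MPDSC). Their proof is a reduction to an error bound theorem of Xu and Ye. We give a direct proof which uses only calculus and linear algebra. The idea is to estimate the distance from a given point to a minimizer of a quadratic penalty function, and to let the penalty parameter grow only afterwards. In this way neither the existence of Lagrange multipliers nor the persistence of RCPLD at nearby points is needed. The error bound and the exact penalty theorem for cardinality constrained optimization problems (CCOP) follow.

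{\bf Key Words.} error bound, metric subregularity, RCPLD, disjunctive subspaces constraints, cardinality constraints, quadratic penalty.

{\bf 2020 Mathematics Subject Classification.} 49J53, 90C26, 90C30, 90C31.

\section{Introduction}

This paper concerns the mathematical program with disjunctive subspaces constraints (MPDSC)
\begin{equation}\label{MPDSC}
\begin{aligned}
\min_x\quad & f(x)\\
\text{s.t.}\quad & g(x)\le 0,\quad h(x)=0,\quad \Phi_i(x)\in S,\ i=1,\dots,l.
\end{aligned}
\end{equation}
Here $f:\mathbb{R}^n\to\mathbb{R}$, $g:\mathbb{R}^n\to\mathbb{R}^m$, $h:\mathbb{R}^n\to\mathbb{R}^p$ and $\Phi_i:\mathbb{R}^n\to\mathbb{R}^q$ are continuously differentiable, and $S=\bigcup_{r=1}^R S_r$ is a union of subspaces of $\mathbb{R}^q$. Cardinality constraints and switching constraints are of this form. Let $\mathcal{F}$ be the feasible set. The \emph{error bound property}, also called the metric subregularity constraint qualification (MSCQ), holds at $x^*\in\mathcal{F}$ if there are $\alpha\ge0$ and $\rho>0$ such that
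\begin{equation}\label{EB}
d_{\mathcal{F}}(x)\le\alpha\Bigl(\sum_{i=1}^m\max\{g_i(x),0\}+\sum_{i=1}^p|h_i(x)|+\sum_{i=1}^l d_S(\Phi_i(x))\Bigr)\qquad\forall x\in\mathbb{B}_\rho(x^*).
\end{equation}

For nonlinear programs ($l=0$), Andreani et al.\ \cite{AHSS} introduced the relaxed constant positive linear dependence condition (RCPLD) and derived (\ref{EB}) from it for twice differentiable data. Guo et al.\ \cite{GZL} removed the need for second derivatives. Xu and Ye extended RCPLD to nonsmooth systems \cite{XuYe1} and to disjunctive systems \cite{XuYe2}, for which they obtained an error bound under a piecewise version of the condition. Xiao and Ye \cite[Theorem 3.3]{XiaoYe} then showed that for MPDSC, RCPLD itself implies (\ref{EB}). They compute the limiting normal cone of $S$ and its generators, identify RCPLD with its piecewise version, and quote the estimate from \cite{XuYe2}.

The most direct earlier approach to the estimate that we know goes through the Lagrange multipliers of the problem of projecting $x$ onto the feasible set. It was used by Minchenko and Stakhovski \cite{MS} and Bednarczuk et al.\ \cite{BMR} under a constant rank condition, and by Mehlitz and Minchenko \cite{MM} under RCPLD; these papers also allow parameters. Under RCPLD this approach requires three preparatory results:
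\begin{itemize}
\item[(A)] RCPLD persists at feasible points near $x^*$, so it holds at the projection of $x$;
\item[(B)] RCPLD is a constraint qualification, so the projection has Lagrange multipliers;
\item[(C)] after normalization, these multipliers can be chosen bounded as $x\to x^*$.
\end{itemize}
Each is proved by its own limiting argument, and a linearization of the constraints then gives the error bound. Recently Andreani et al.\ \cite{AHPS} characterized the error bound property of nonlinear programs by a Polyak--\L{}ojasiewicz inequality for the squared infeasibility and by relaxed quasinormality. They work with locally Lipschitz derivatives, which we do not assume.

This paper offers the following.
\begin{itemize}
\item[(i)] We prove \cite[Theorem 3.3]{XiaoYe} in full, without (A), (B) or any known error bound. We linearize the constraints at a minimizer of a quadratic penalty function instead of at the projection. Such a point is usually infeasible, but it carries multipliers simply because a gradient vanishes there. RCPLD at $x^*$ already restricts the gradients at all nearby points, feasible or not, so one Carath\'eodory reduction bounds these multipliers. This takes the place of (C), and no limit of multipliers is ever taken. The saving is present already for $l=0$.
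\item[(ii)] We deduce the error bound and the exact penalty theorem for the cardinality constrained optimization problem (CCOP), that is, \cite[Theorem 4.2]{XiaoYe}.
\end{itemize}
The individual tools are known. Producing multipliers by a quadratic penalty goes back to McShane \cite{McShane}, and the fact that they sit on violated constraints is exploited in \cite{BO}. The Carath\'eodory reduction is that of \cite[Lemma 1]{AHSS}, and the two are combined in proofs of (B), see e.g.\ \cite[Theorem 3.1]{XuYe1}. The linearization step comes from \cite{MS,BMR,MM}, and the decomposition into branches is as in \cite{XuYe2,XiaoYe}. Our contribution is to carry out the whole estimate at the penalized point.

Section \ref{sec2} recalls the definition of RCPLD. Section \ref{sec3} contains the proof of the error bound, and Section \ref{sec4} treats CCOP.

\section{Notation and preliminary results}\label{sec2}

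We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $l_1$-norm, $\mathbb{B}_\rho(x)$ for the open ball with center $x$ and radius $\rho$, and $d_\Omega$ for the distance to a set $\Omega$. The validity of (\ref{EB}) for some $\alpha,\rho$ does not depend on the norms used. We put $\mathcal{I}_g(x^*):=\{i\mid g_i(x^*)=0\}$. Linear dependence always refers to indexed families of vectors.

\subsection{RCPLD for MPDSC}

For $y\in S$ let
\[
I(y):=\{r\mid y\in S_r\},\qquad \hat N_S(y):=\bigcap_{r\in I(y)}S_r^\perp,\qquad M(y):=\bigcup_{r\in I(y)}S_r^\perp .
\]
The subspace $\hat N_S(y)$ is the regular normal cone to $S$ at $y$. Following \cite[Section 2.2]{XiaoYe}, choose a basis $\hat A_S(y)$ of it for each $y\in S$, and define the \emph{generator set}
\[
A_S(y):=\bigcup_{y'\in S\cap\mathbb{B}_\delta(y)}\hat A_S(y'),
\]
where $\delta>0$ is small. Our arguments are valid for every $\delta>0$ and every choice of the bases.

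\begin{definition}\label{def-RCPLD}
\emph{\cite[Definition 3.4]{XiaoYe}} Let $x^*\in\mathcal{F}$, and let $\{\nabla h_i(x^*)\}_{i\in J}$ be a basis of $\operatorname{span}\{\nabla h_i(x^*)\}_{i=1}^p$. MPDSC-RCPLD at $x^*$ consists of two conditions.
\begin{itemize}
\item[\emph{(i)}] The rank of $\{\nabla h_i(x)\}_{i=1}^p$ is constant for $x$ near $x^*$.
\item[\emph{(ii)}] Suppose that $I\subseteq\mathcal{I}_g(x^*)$ and that $\lambda^g_i\ge0$ $(i\in I)$, $\lambda^h_i\in\mathbb{R}$ $(i\in J)$ and $\lambda^\Phi_i\in M(\Phi_i(x^*))$ $(i=1,\dots,l)$, not all zero, satisfy
\begin{equation}\label{dep}
\sum_{i\in I}\lambda^g_i\nabla g_i(x^*)+\sum_{i\in J}\lambda^h_i\nabla h_i(x^*)+\sum_{i=1}^l\nabla\Phi_i(x^*)^T\lambda^\Phi_i=0 .
\end{equation}
Let $A_i\subseteq A_S(\Phi_i(x^*))$ be any linearly independent sets with $\lambda^\Phi_i\in\operatorname{span}A_i\subseteq M(\Phi_i(x^*))$, where $A_i=\emptyset$ if $\lambda_i^\Phi=0$. Then the family
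\[
\{\nabla g_i(x)\}_{i\in I}\cup\{\nabla h_i(x)\}_{i\in J}\cup\{\nabla\Phi_i(x)^T\beta\}_{\beta\in A_i,\ i=1,\dots,l}
\]
is linearly dependent for all $x\ne x^*$ near $x^*$.
\end{itemize}
\end{definition}

In \cite{XiaoYe} the dependence is required eventually along every sequence $x^k\to x^*$ with $x^k\ne x^*$, which is the same condition. We need it for only one choice of $J$.

\subsection{Bases contained in the generator set}

Deleting a subspace $S_r$ that lies in another one leaves $S$, $\hat N_S$ and $A_S$ unchanged and can only shrink $M$. It therefore preserves MPDSC-RCPLD and does not affect (\ref{EB}). From now on we assume that no $S_r$ lies in another. The next lemma is the generic point argument of \cite[Section 2]{XiaoYe}.

\begin{lemma}\label{lem-basis}
If $y\in S_r$, then $A_S(y)$ contains a basis of $S_r^\perp$.
\end{lemma}
\begin{proof}
The finitely many proper subspaces $S_r\cap S_j$ $(j\neq r)$ of $S_r$ cannot cover the nonempty relatively open set $S_r\cap\mathbb{B}_\delta(y)$. At a point $y'$ which they miss we have $I(y')=\{r\}$, so $\hat A_S(y')$ is a basis of $S_r^\perp$.
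\end{proof}

\section{The error bound for MPDSC}\label{sec3}

Throughout this section MPDSC-RCPLD holds at $x^*\in\mathcal{F}$.

\subsection{RCPLD on a branch}

A \emph{branch} is a tuple $\tau=(r_1,\dots,r_l)$ with $\Phi_i(x^*)\in S_{r_i}$ for all $i$. Fix a branch, and use Lemma \ref{lem-basis} to choose a basis $B_i\subseteq A_S(\Phi_i(x^*))$ of $S_{r_i}^\perp$ for each $i$. The solution set $\mathcal{F}_\tau$ of
\begin{equation}\label{branch}
g(x)\le0,\qquad h(x)=0,\qquad \langle\beta,\Phi_i(x)\rangle=0\quad(\beta\in B_i,\ i=1,\dots,l)
\end{equation}
satisfies $x^*\in\mathcal{F}_\tau\subseteq\mathcal{F}$. Denote the scalar functions in (\ref{branch}) by $c_j$, and index the three groups by disjoint sets $G$, $H$ and $E$. Thus $\mathcal{I}_g(x^*)\subseteq G$, $J\subseteq H$, and $E$ consists of the pairs $(i,\beta)$. The set $\mathcal{F}_\tau$ is the zero set of the residual $v=(v_j)$ given by
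\[
v_j(x):=\max\{c_j(x),0\}\quad(j\in G),\qquad v_j(x):=c_j(x)\quad(j\in H\cup E).
\]

Let $K\subseteq\mathcal{I}_g(x^*)\cup E$. We call $\lambda\in\mathbb{R}^{J\cup K}$ \emph{admissible} if $\lambda_j\ge0$ for all $j\in K\cap G$. We call $K$ \emph{regular} if $\sum_{j\in J\cup K}\lambda_j\nabla c_j(x^*)\ne0$ for every nonzero admissible $\lambda$. In this notation, condition (ii) gives the following.

\begin{lemma}\label{lem-regular}
If $K$ is not regular, then $\{\nabla c_j(z)\}_{j\in J\cup K}$ is linearly dependent for all $z$ near $x^*$.
\end{lemma}
\begin{proof}
Take a nonzero admissible $\lambda$ with $\sum_{j\in J\cup K}\lambda_j\nabla c_j(x^*)=0$. This relation settles the case $z=x^*$. It has the form (\ref{dep}) with $I:=K\cap G$ and
\[
\lambda_i^\Phi:=\sum_{\beta\in B_i'}\lambda_{(i,\beta)}\beta\in S_{r_i}^\perp,\qquad\text{where } B_i':=\{\beta\in B_i\mid(i,\beta)\in K\}.
\]
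The multipliers in (\ref{dep}) are not all zero, because each $B_i$ is linearly independent. Apply Definition \ref{def-RCPLD}(ii) with $A_i:=B_i'$ if $\lambda^\Phi_i\ne0$ and $A_i:=\emptyset$ otherwise. It shows that a subfamily of $\{\nabla c_j(z)\}_{j\in J\cup K}$ is dependent for all $z\ne x^*$ near $x^*$.
\end{proof}

\subsection{The penalty estimate}

There are finitely many regular sets $K$, and for each of them the admissible $\lambda$ with $\|\lambda\|_1=1$ form a compact set. Hence there is $\sigma>0$ such that
\begin{equation}\label{sigma}
\Bigl\|\sum_{j\in J\cup K}\lambda_j\nabla c_j(x^*)\Bigr\|\ge3\sigma\|\lambda\|_1\qquad\text{for all regular $K$ and all admissible $\lambda$.}
\end{equation}

\begin{proposition}\label{prop-main}
For all $x$ near $x^*$ we have $\sigma\, d_{\mathcal{F}_\tau}(x)\le\|v(x)\|$.
\end{proposition}
\begin{proof}
By continuity, Definition \ref{def-RCPLD}(i) and Lemma \ref{lem-regular}, there is $\rho>0$ such that for all $z,z'\in U:=\mathbb{B}_{2\rho}(x^*)$:
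\begin{itemize}
\item[(a)] $c_j(z)<0$ for $j\in G\setminus\mathcal{I}_g(x^*)$;
\item[(b)] $\{\nabla c_j(z)\}_{j\in J}$ is a basis of $\operatorname{span}\{\nabla c_j(z)\}_{j\in H}$;
\item[(c)] a set $K\subseteq\mathcal{I}_g(x^*)\cup E$ is regular whenever $\{\nabla c_j(z)\}_{j\in J\cup K}$ is linearly independent;
\item[(d)] $\|\nabla c_j(z)-\nabla c_j(z')\|\le\sigma$ for all $j$.
\end{itemize}
Fix $x\in\mathbb{B}_\rho(x^*)$ and an integer $k\ge1$.

\emph{Step 1: penalize.} The function $z\mapsto\|z-x\|^2+k\|v(z)\|^2$ is coercive and continuously differentiable. Let $z=z^k$ minimize it over $\mathbb{R}^n$. Comparison with $x^*$ gives
\begin{equation}\label{compare}
\|z-x\|^2+k\|v(z)\|^2\le\|x^*-x\|^2<\rho^2 ,
\end{equation}
so $z\in U$. Since the gradient vanishes at $z$,
\begin{equation}\label{fermat}
x-z=\sum_j k\,v_j(z)\nabla c_j(z).
\end{equation}

\emph{Step 2: bound the multipliers.} By (\ref{fermat}), (a) and (b), there is a representation
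\begin{equation}\label{rep}
x-z=\sum_{j\in J\cup K}\lambda_j\nabla c_j(z),\qquad K\subseteq\{j\in\mathcal{I}_g(x^*)\mid c_j(z)>0\}\cup E,\quad\lambda\text{ admissible}.
\end{equation}
Choose one with $|K|$ smallest. Its gradients are linearly independent. Indeed, by (b) a nontrivial relation $\sum_{j\in J\cup K}\mu_j\nabla c_j(z)=0$ must have $\mu_j\ne0$ for some $j\in K$. Among the ratios $\lambda_j/\mu_j$ for such $j$, let $t$ have the least absolute value. Then $|t\mu_j|\le|\lambda_j|$ on $K$, so $\lambda-t\mu$ is admissible. It also represents $x-z$ and vanishes at an index in $K$, contrary to minimality.

Hence $K$ is regular by (c), and (\ref{sigma}) and (d) yield
\begin{equation}\label{bound}
\|x-z\|\ge3\sigma\|\lambda\|_1-\sigma\|\lambda\|_1=2\sigma\|\lambda\|_1 .
\end{equation}

\emph{Step 3: linearize.} Let $j\in J\cup K$. By (\ref{rep}) we have $\lambda_jc_j(x)\le\lambda_jv_j(x)$ and $c_j(z)=v_j(z)$. By (d) and the mean value theorem, $\langle\nabla c_j(z),x-z\rangle$ differs from $c_j(x)-c_j(z)$ by at most $\sigma\|x-z\|$. Taking the inner product of (\ref{rep}) with $x-z$ and using (\ref{bound}), we obtain
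\begin{align*}
\|x-z\|^2&\le\sum_{j\in J\cup K}\lambda_j\bigl(v_j(x)-v_j(z)\bigr)+\sigma\|\lambda\|_1\|x-z\|\\
&\le\frac{\|x-z\|}{2\sigma}\bigl(\|v(x)\|+\|v(z)\|\bigr)+\frac12\|x-z\|^2 .
\end{align*}
Therefore
\begin{equation}\label{final}
\sigma\|x-z^k\|\le\|v(x)\|+\|v(z^k)\|,
\end{equation}
which is also true if $z^k=x$.

By (\ref{compare}), the sequence $\{z^k\}$ is bounded and $v(z^k)\to0$. It thus has a cluster point $\bar z\in\mathcal{F}_\tau$, and (\ref{final}) gives $\sigma\|x-\bar z\|\le\|v(x)\|$.
\end{proof}

\begin{remark}
For $l=0$, Lemma \ref{lem-regular} merely restates the definition of RCPLD. This subsection alone then proves the error bound of \emph{\cite{AHSS,GZL}} for nonlinear programs with continuously differentiable data.
\end{remark}

\subsection{From the branches to MSCQ}

\begin{theorem}\label{thm-main}
\emph{\cite[Theorem 3.3]{XiaoYe}} If MPDSC-RCPLD holds at $x^*\in\mathcal{F}$, then \emph{(\ref{EB})} holds for some $\alpha\ge0$ and $\rho>0$.
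\end{theorem}
\begin{proof}
For $\beta\in S_r^\perp$ and $y\in\mathbb{R}^q$ we have $|\langle\beta,y\rangle|\le\|\beta\|\,d_{S_r}(y)$. There are finitely many branches, and $\mathcal{F}_\tau\subseteq\mathcal{F}$ for each. So Proposition \ref{prop-main} provides $\alpha\ge0$ such that, for all $x$ near $x^*$ and all branches $(r_1,\dots,r_l)$,
\begin{equation}\label{allbranches}
d_{\mathcal{F}}(x)\le\alpha\Bigl(\sum_{i=1}^m\max\{g_i(x),0\}+\sum_{i=1}^p|h_i(x)|+\sum_{i=1}^l d_{S_{r_i}}(\Phi_i(x))\Bigr).
\end{equation}
If $\Phi_i(x^*)\notin S_r$, then $d_{S_r}(\Phi_i(x))>d_S(\Phi_i(x))$ at $x=x^*$, and hence nearby. Thus, for $x$ near $x^*$, any indices $r_i$ with $d_{S_{r_i}}(\Phi_i(x))=d_S(\Phi_i(x))$ form a branch. For this branch, (\ref{allbranches}) is (\ref{EB}).
\end{proof}

\section{Error bound and exact penalty for CCOP}\label{sec4}

Let $\|x\|_0$ count the nonzero components of $x$, and let $0\le s<n$ be an integer. CCOP is the problem
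\begin{equation}\label{CCOP}
\min_x\ f(x)\qquad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad\|x\|_0\le s .
\end{equation}
This is (\ref{MPDSC}) with $l=1$, $\Phi_1(x)=x$ and $S$ the union of the $s$-dimensional coordinate subspaces. Each $\hat N_S(y)$ is then a coordinate subspace, and we let $\hat A_S(y)$ consist of unit vectors $e_i$. With $I_0(x^*):=\{i\mid x_i^*=0\}$ we have
\[
M(x^*)=\{\eta\in\mathbb{R}^n\mid\operatorname{supp}\eta\subseteq I_0(x^*),\ \|\eta\|_0\le n-s\}.
\]
For $\eta:=\lambda^\Phi_1\ne0$, the sets $A_1$ in Definition \ref{def-RCPLD} are therefore the sets $\{e_i\}_{i\in L}$ with $\operatorname{supp}\eta\subseteq L\subseteq I_0(x^*)$ and $|L|\le n-s$. So Definition \ref{def-RCPLD} becomes the condition CCOP-RCPLD of \cite[Definition 4.1]{XiaoYe}, the weakest of the constraint qualifications listed there.

\begin{theorem}
\emph{\cite[Theorem 4.2]{XiaoYe}} Let CCOP-RCPLD hold at a point $x^*$ of the feasible set $\mathcal{F}$ of \emph{(\ref{CCOP})}, and put
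\[
\theta(x):=\sum_{i=1}^m\max\{g_i(x),0\}+\sum_{i=1}^p|h_i(x)|.
\]
Then there are $\alpha\ge0$ and $\rho>0$ with $d_{\mathcal{F}}(x)\le\alpha\,\theta(x)$ for all $x\in S\cap\mathbb{B}_\rho(x^*)$. If in addition $x^*$ is a local minimizer of \emph{(\ref{CCOP})} and $L_f$ is a Lipschitz constant of $f$ near $x^*$, then for every $\mu\ge L_f\alpha$ the point $x^*$ is a local minimizer of
\[
\min_x\ f(x)+\mu\,\theta(x)\qquad\text{s.t.}\quad\|x\|_0\le s .
\]
\end{theorem}
\begin{proof}
The first assertion follows from Theorem \ref{thm-main}, since $d_S$ vanishes on $S$. For the second we repeat Clarke's argument \cite[Proposition 2.4.3]{Clarke}. Let $x\in S$ and let $y$ be a point of $\mathcal{F}$ nearest to $x$. Then $\|y-x^*\|\le2\|x-x^*\|$, so for $x$ close enough to $x^*$,
\[
f(x^*)+\mu\,\theta(x^*)=f(x^*)\le f(y)\le f(x)+L_f\,d_{\mathcal{F}}(x)\le f(x)+\mu\,\theta(x).\qedhere
\]
\end{proof}

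\end{document}
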